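\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\pmax}{\textsc{Max}}
\newcommand{\pmin}{\textsc{Min}}
\newcommand{\val}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\DeclareMathOperator{\Gal}{Gal}
\DeclareMathOperator{\adj}{adj}
\title[The Algebraic Degree of Strategy Recovery]{The Algebraic Degree of
Strategy Recovery for Concurrent Mean Payoff Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove an unconditional lower bound for the recovery of exactly optimal
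strategies from the values of a stochastic mean payoff game with
simultaneous moves and rational data. For all $n,m\ge2$ there is an ergodic
game with $n$ states and $m$ actions per player at each state, all of whose
values are~$0$, in which every probability of the unique optimal stationary
strategies has algebraic degree~$m^{n-1}$ and full symmetric Galois group.
Finite memory does not lower the degree. The bound is exact: in any game of
these dimensions with $c$ distinct values, a player who has an optimal
stationary strategy has one of degree at most~$m^{n-c}$ over the field of
the values.
\end{abstract}

\maketitle

This note is about zero-sum stochastic games in which the two players move
simultaneously. We call them \emph{concurrent games}, or simply
\emph{games}. A game has finitely many \emph{states}, and at every state
each of the players \pmax\ and~\pmin\ has a finite nonempty set of
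\emph{actions}. If, at state~$s$, \pmax\ picks~$i$ and \pmin\ picks~$j$,
then \pmax\ receives the \emph{reward} $r(s,i,j)\in\Q$, and the next state
is~$t$ with probability $p(t\mid s,i,j)\in\Q$. The \emph{width} of a game is
the least~$m$ such that, at every state, one of the players has at most~$m$
actions. Games of perfect information are those of width~$1$.

A play is an infinite sequence $s_0,i_0,j_0,s_1,\dotsc$ of states and
actions. A \emph{history} is an initial segment of a play that ends in a
state, and a \emph{strategy} assigns a probability distribution on actions
to each history. Under the mean payoff criterion, \pmax\ maximizes, and
\pmin\ minimizes, the expectation of
\[
\liminf_{N\to\infty}\frac1N\sum_{k<N}r(s_k,i_k,j_k).
\]
Every state~$s$ has a value~$\val(s)$ by~\cite{MN81}. A strategy is
\emph{optimal} if it guarantees the value from every initial state; such
strategies need not exist. A strategy is \emph{stationary} if it looks only
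at the current state. It has \emph{finite memory} if it is played by a
finite probabilistic automaton, which draws its action according to the
current state and to its memory, and then updates its memory at random
according to what it has just seen. The memory is hidden from the opponent.
Such a strategy is \emph{defined over} a field $E\subseteq\R$ if all the
probabilities of the automaton belong to~$E$.

Andersson and Miltersen~\cite{AM09} introduced the \emph{strategy recovery
problem}, which asks for optimal strategies when the values of all states
come with the input. Mamino~\cite{Mam15} proved that, for mean payoff games
of perfect information, it is polynomial time equivalent to solving the
game, and Dorfman and Zwick~\cite{DZ26} did the same for deterministic games.
These results are relative. Indeed, recent preprints solve the first class
of games in quasipolynomial time~\cite{OAI26} and the second in polynomial
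time (see~\cite{Com26}).

With simultaneous moves there is also an absolute measure of difficulty,
because values and optimal probabilities may be irrational. Let $K$ be the
field generated by the values. For discounted payoff, recovery amounts to
solving one matrix game per state~\cite{Sha53}, so it never leaves~$K$. (For
recovery in recursive games, see~\cite{Rec26}.) We determine exactly how far
from~$K$ one may have to go for mean payoff. Following~\cite{Mam15}, call a
game \emph{$\beta$-recurrent} if there is a state to which every move leads
with probability at least~$1-\beta$.

\begin{theorem}\label{th-lower}
Let $n,m\ge2$, let $D=m^{n-1}$, and let $\beta\in(0,1)$ be rational. There
is a mean payoff game with $n$ states and $m$ actions per player at each
state, of binary size polynomial in $n$, $m$ and the size of~$\beta$, with
the following properties.
\begin{enumerate}
\item It is $\beta$-recurrent, and all its transition probabilities are
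positive.
\item All values are~$0$, and each player has exactly one optimal stationary
strategy.
\item Each of the $2nm$ probabilities in these two strategies generates the
same number field~$F$. This field has degree~$D$, and the Galois group of
its normal closure is the symmetric group~$S_D$.
\item If either player has an optimal finite memory strategy defined
over~$E$, then $F\subseteq E$.
\end{enumerate}
\end{theorem}

For $m=2$, an algorithm that lists all the coefficients of a rational
polynomial defining even one optimal probability must therefore take more
than~$2^{n-1}$ steps, on an input whose size, values included, is polynomial
in~$n$. Because of the Galois group, it does not help to describe the
answer through a sequence of smaller equations.

\begin{corollary}\label{th-roots}
If $D\ge5$, no optimal finite memory strategy for the game of
Theorem~\ref{th-lower} can be obtained from its data and its values by
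finitely many arithmetic operations, extractions of radicals, and
extractions of roots of univariate polynomials of degree less than~$D$.
\end{corollary}

The degree in Theorem~\ref{th-lower} cannot be raised, even if we give up
every recurrence assumption.

\begin{theorem}\label{th-upper}
Consider a mean payoff game with $n$ states and width at most~$m$. Suppose
that its states have $c$ distinct values, and let $K$ be the field that they
generate. If a player has an optimal stationary strategy, then he has one
defined over an extension of~$K$ of degree at most~$m^{n-c}$. This bound is
attained for all $m\ge2$ and $1\le c\le n$.
\end{theorem}

The closest earlier work on degrees is that of Hansen, Kouck\'y, Lauritzen,
Miltersen and Tsigaridas~\cite{HKLMT11}, who bound the degree of the
\emph{values} and exhibit discounted games in which it is exponential; see
also~\cite{OB21}. Mamino makes a value vanish by chaining a game to a copy
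with players and signs reversed, and one should expect some exponential
bound from putting the two constructions together. Half of the states are
then spent on a copy that adds nothing to the degree. We keep Mamino's idea
of cancellation, but we let each state cancel against its two neighbours in
a cycle.

We will first describe a class of games whose optimal strategies are forced.
Then we will turn certain systems of $n-1$ equations of degree~$m$ into
games of this class with $n$~states, and show that the systems can be given
the largest possible Galois group. The upper bound comes last. Throughout,
$J$ denotes a matrix of ones and $\one$ a vector of ones.

\begin{definition}
Given a real vector~$h$ indexed by the states of a game, the
\emph{lookahead matrix} of the state~$s$ is
\[
M_s(h)_{ij}=r(s,i,j)+\sum_t p(t\mid s,i,j)\,h_t-h_s .
\]
The game is \emph{balanced} at~$h$ if all its transition probabilities are
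positive and, for every~$s$, the left and right kernels of~$M_s(h)$ are the
lines spanned by two probability vectors $x_s$ and~$y_s$ with positive
entries.
\end{definition}

We will use the \emph{strong law} for martingales in this form: if the
random variables~$Z_k$ are uniformly bounded, and $Z_k$ is determined by the
history up to~$s_{k+1}$, then almost surely the averages of the~$Z_k$ differ
by~$o(1)$ from the averages of their conditional expectations given the
history up to~$s_k$.

\begin{lemma}\label{th-balanced}
In a balanced game all values are~$0$, and $x=(x_s)$ and $y=(y_s)$ are the
unique optimal stationary strategies. If \pmax\ has an optimal finite memory
strategy defined over~$E$, then all entries of~$x$ lie in~$E$. The same
holds for \pmin\ and~$y$.
\end{lemma}

\begin{proof}
Write $M_s$ for~$M_s(h)$. Given two strategies, let $X_k$ and~$Y_k$ be the
distributions of $i_k$ and~$j_k$ conditional on the history up to~$s_k$. The
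strong law, applied to $r(s_k,i_k,j_k)+h_{s_{k+1}}-h_{s_k}$, gives almost
surely
\begin{equation*}\tag{$\star$}
\frac1N\sum_{k<N}r(s_k,i_k,j_k)=\frac1N\sum_{k<N}X_k^TM_{s_k}Y_k+o(1).
\end{equation*}
The sum on the right vanishes if \pmax\ plays~$x$ or \pmin\ plays~$y$. So the
values are~$0$ and these strategies are optimal.

Now fix an optimal automaton for~\pmax. We will show that, from a suitable
random initial memory, it behaves exactly like~$x$, and then we will read
$x$ off its long run frequencies. For a vector~$X$ put
\[
\lambda_s(X)=-\min_j\,(X^TM_s)_j .
\]
This function is continuous and positively homogeneous. Since $X^TM_sy_s=0$
and $y_s$ is positive, we have $\lambda_s(X)\ge0$, with equality only if
$X^TM_s=0$. For a probability vector, equality means $X=x_s$.

Start the automaton at a state~$s$ with its memory drawn from a
distribution~$\nu$, and let \pmin\ play uniformly at random. Call
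$\Lambda_L(s,\nu)$ the expectation of $\sum_{k<L}\lambda_{s_k}(X_k)$. By
homogeneity, a history~$H$ ending in~$s_k$ contributes $\lambda_{s_k}$
evaluated at the vector $(\Pr[H,\ i_k=i])_i$, which is linear in~$\nu$. Hence
$\Lambda_L$ is continuous. It is also nonnegative and nondecreasing in~$L$.

We claim that all the~$\Lambda_L$ have a common zero. Otherwise, by
compactness, there are $L$ and $\varepsilon>0$ such that
$\Lambda_L\ge\varepsilon$ everywhere. The conditional distribution of the
memory given a history does not depend on the strategy of~\pmin, so neither
does~$X_k$. Let \pmin\ play, with probability~$1/2$ each, either~$y_{s_k}$
or a column attaining the minimum in~$\lambda_{s_k}(X_k)$. Then
\[
X_k^TM_{s_k}Y_k=-\tfrac12\lambda_{s_k}(X_k),
\]
and every action of \pmin\ always has probability at least some fixed
$\kappa>0$. After any history, the automaton continues as if started from
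some pair~$(s,\nu)$. Each continuation of fewer than~$L$ moves is at least
$\kappa^L$ times as likely as it is against the uniform strategy. So the
conditional expectation of the sum of the next~$L$ terms
$\lambda_{s_k}(X_k)$ is at least~$\kappa^L\varepsilon$. By the strong law for
blocks of $L$~moves, and by~$(\star)$, the upper limit of the average reward
is almost surely at most $-\kappa^L\varepsilon/(2L)$. This contradicts
optimality.

Start the automaton from a common zero~$(s,\nu)$ against the uniform
strategy. Almost surely $X_k=x_{s_k}$ for all~$k$, and every state is
visited with positive lower frequency, because the transition probabilities
are positive. If the strategy is stationary, it is therefore~$x$. In
general, by the strong law, the proportion of the visits to a state~$t$ in
which action~$i$ is played tends almost surely to~$x_t(i)$. On the other
hand, the triples (state, memory, action of \pmax) form a finite Markov
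chain with transition probabilities in~$E$. Almost surely its empirical
frequencies tend to the stationary distribution of one of its recurrent
classes, and this is the unique solution of a linear system over~$E$. Thus
$x_t(i)$ is a ratio of elements of~$E$.

The contradiction above was obtained for the upper limit, so the argument
applies to \pmin\ as well.
\end{proof}

In a balanced game with square matrices, the $n$ determinants $\det M_s(h)$
vanish together, although they depend only on the $n-1$ differences
$h_s-h_0$. We arrange this by making a linear combination of them telescope.
From now until the proof of Corollary~\ref{th-roots}, let $d=n-1$ and
$D=m^d$. The indices $s\in\{0,\dotsc,d\}$ and $k\in\{0,\dotsc,m-1\}$ are
taken modulo~$n$ and modulo~$m$ respectively.

\begin{definition}
A \emph{cyclic system} is a family of affine forms~$a_{s,k}$ in the
variables $z_1,\dotsc,z_d$, with rational coefficients. Its \emph{solutions}
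are those of the equations
\[
g_s-g_0=0\quad(1\le s\le d),\qquad\text{where } g_s=\prod_k a_{s,k}.
\]
The system is \emph{$\delta$-standard} if $a_{s,k}=1+z_s+e_{s,k}$, where
$z_0=0$ and the absolute values of the $n$ coefficients of each
form~$e_{s,k}$ sum to at most~$\delta$.
\end{definition}

Let $C_s$ be the $m\times m$ matrix with $a_{s+1,k}$ in position~$(k,k)$,
with $-a_{s,k}$ in position~$(k,k+1)$, and with zeros elsewhere. Its
determinant is $g_{s+1}-g_s$. At a solution~$z$ where none of the forms
vanishes, the left and right kernels of~$C_s$ are the lines spanned by the
vectors $u_s(z)$ and~$b_s(z)$ with entries
\begin{equation*}\tag{$\star\star$}
u_{s,k}=\prod_{l=0}^{k-1}\frac{a_{s,l}}{a_{s+1,l+1}},\qquad
b_{s,k}=\prod_{l=0}^{k-1}\frac{a_{s+1,l}}{a_{s,l}}\qquad(0\le k<m).
\end{equation*}

\begin{lemma}\label{th-game}
Given a rational $\beta\in(0,1)$, put $\mu=\beta/(2d)$, $\eta=\beta\mu/8$
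and $\delta=\eta/(20m^2)$. From a $\delta$-standard cyclic system one can
compute in polynomial time a balanced $\beta$-recurrent game with $n$ states
and $m$ actions per player at each state. Its vectors $x_s$ and~$y_s$ are
proportional to
\[
(J+\eta I)^{-1}u_s(z^*)\qquad\text{and}\qquad b_s(z^*),
\]
where $z^*$ is a real solution of the system at which no form vanishes.
\end{lemma}

\begin{proof}
To see the idea, imagine that $a_{s+1,k}$ were $\rho+q(h_{s+1}-h_s)$. As an
entry of~$C_s$, it describes a move that pays~$\rho$ and goes forward with
probability~$q$. Its negative, as an entry of~$C_{s+1}$, describes a move
that pays~$-\rho$ and goes back with probability~$q$. We need more general
forms, so we will mix the rows of~$C_s$ to keep the probabilities positive.

Let $\pi$ be the distribution with $\pi_0=1-\beta/2$ and $\pi_s=\mu$ for
$s\ne0$. All its entries are at least~$\mu$. For $h\in\R^n$ put
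\[
z_s(h)=\sum_{t=0}^{s-1}\pi_t\,(\pi^Th-h_t).
\]
Then $z_0=z_n=0$ and $z_{s+1}-z_s=\pi_s(\pi^Th-h_s)$. The kernel of the map
$h\mapsto(z_1,\dotsc,z_d)$ consists of the constant vectors, so the map is
onto~$\R^d$. The coefficient of~$h_t$ in~$z_s$ has absolute value at
most~$\pi_t$. Define
\[
M_s(h)=\pi_s^{-1}(J+\eta I)\,C_s(z(h)).
\]
Column~$j$ of~$C_s$ sums to $a_{s+1,j}-a_{s,j-1}$, hence
\[
M_s(h)_{ij}=\pi^Th-h_s+\pi_s^{-1}\bigl(e_{s+1,j}-e_{s,j-1}+\eta\,(C_s)_{ij}\bigr).
\]
The last term is an affine function of~$h$ whose linear coefficients sum
to~$0$. Its coefficient of~$h_t$ has absolute value at most
\[
\mu^{-1}\bigl(2\delta+\eta(1+\delta)\bigr)\pi_t\le4\eta\mu^{-1}\pi_t=\tfrac\beta2\pi_t .
\]
So $M_s(h)_{ij}=r(s,i,j)+\sum_tp(t\mid s,i,j)h_t-h_s$, with rational
numbers $p(t\mid s,i,j)\ge(1-\beta/2)\pi_t$ that sum to~$1$ over~$t$. This
defines the game. It is $\beta$-recurrent because
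$(1-\beta/2)^2\ge1-\beta$.

Next we find~$z^*$. On the cube $[-2\delta,2\delta]^d$ we have
$|e_{s,k}|\le\delta$ and $|a_{s,k}-1|\le3\delta$. The geometric mean of the
forms $a_{s,0},\dotsc,a_{s,m-1}$ is therefore
\[
g_s^{1/m}=1+z_s+\varepsilon_s(z),
\]
with $\varepsilon_s$ continuous and $|\varepsilon_s|\le\delta$. The map
$z\mapsto(\varepsilon_0(z)-\varepsilon_s(z))_{1\le s\le d}$ sends the cube
to itself. By Brouwer's theorem it has a fixed point~$z^*$, and this is a
solution.

Choose $h$ with $z(h)=z^*$. The matrix $J+\eta I$ is symmetric and
invertible. So the right kernel of~$M_s(h)$ is spanned by the positive
vector~$b_s(z^*)$ and, writing $u=u_s(z^*)$, the left kernel is spanned by
\[
(J+\eta I)^{-1}u=\frac1\eta\Bigl(u-\frac{\one^Tu}{m+\eta}\,\one\Bigr).
\]
By~$(\star\star)$ the entries of~$u$ are positive, and the ratio of any two
is at most
\[
\Bigl(\frac{1+3\delta}{1-3\delta}\Bigr)^m\le(1+7\delta)^m\le1+14m\delta<1+\frac\eta m .
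\]
Hence $\one^Tu<(m+\eta)u_k$ for every~$k$. The left kernel vector is thus
positive too, and the game is balanced at~$h$.
\end{proof}

Being $\delta$-standard constrains only the real size of the coefficients,
so we are free to prescribe their residues. This lets us adapt van der
Waerden's method of forcing a symmetric Galois group with three
primes~\cite{vdW}. We need two standard facts on $d$ polynomial equations in
$d$~unknowns. Call a solution \emph{simple} if the Jacobian matrix is
invertible there; simple solutions are isolated. By \emph{Hensel's lemma},
over the ring of integers of a finite extension of~$\Q_\ell$, a simple
solution in the residue field lifts to a simple solution in the ring. By
\emph{B\'ezout's inequality}~\cite{Hei83}, if the equations have degree at
most~$m$, then their zero set over an algebraically closed field has at
most~$m^d$ irreducible components, counting those of all dimensions.

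\begin{lemma}\label{th-galois}
For every $\delta\in(0,1)$ there is a $\delta$-standard cyclic system, of
size polynomial in $n$, $m$ and~$\log(1/\delta)$, with the following
properties. It has exactly~$D$ complex solutions, and no form vanishes at
any of them. The group $\Gal(\overline\Q/\Q)$ acts on them as~$S_D$. For
each~$s$, as $z$ ranges over the solutions, the vectors~$u_s(z)$
span~$\CC^m$, and so do the vectors~$b_s(z)$.
\end{lemma}

\begin{proof}
Choose distinct primes $\ell_1,\ell_2,\ell_3$ with
\[
\ell_1\equiv\ell_2\equiv1\pmod m,\qquad \ell_2\nmid D-1,\qquad \ell_3>nm .
\]
They can be taken of polynomial binary length. Indeed, let $\ell_3\le2nm$,
and recall that if $N$ is a positive multiple of~$m$, then the prime factors
of the cyclotomic value~$\Phi_m(N)$ are $1$ modulo~$m$ and do not
divide~$N$. Use this with $N=m\ell_3$ for~$\ell_1$, and with
$N=m\ell_1\ell_3(D-1)$ for~$\ell_2$.

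Below we prescribe all the coefficients modulo $\ell_1$, $\ell_2^3$
and~$\ell_3^2$, that is, modulo $P=\ell_1\ell_2^3\ell_3^2$. Any prescription
can be met. Take the least integer $R>nP/\delta$ with $R\equiv1\pmod P$. For
each coefficient, take a fraction with denominator~$R$ and numerator in the
prescribed class, lying within $P/R<\delta/n$ of the corresponding
coefficient of~$1+z_s$. The resulting system is $\delta$-standard and has
polynomial size.

\emph{The first prime.} Let $\ell=\ell_1$, and choose $\gamma\in\FF_\ell$
that is not an $m$-th power. Modulo~$\ell$, prescribe
\[
a_{0,0}\equiv\gamma,\qquad a_{0,k}\equiv1\quad(k\ne0),\qquad
a_{s,k}\equiv z_s\quad(s\ne0).
\]
The equations reduce to $z_s^m=\gamma$. Over a finite extension
of~$\FF_\ell$ these have $D$ simple solutions, which lift to $D$ simple
solutions over~$\overline\Q_\ell$. By B\'ezout's inequality there are no
others. So the system has exactly~$D$ solutions, all algebraic, in every
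algebraically closed field of characteristic~$0$. No form vanishes at a
solution, as one sees from the reduction. No solution is rational, because
no reduced solution lies in~$\FF_\ell^d$.

Fix~$s$, and let $\rho$ be the reduction of~$z_{s+1}/z_s$, to be read
as~$z_1$ if $s=0$ and as~$1/z_d$ if $s=d$. By~$(\star\star)$, the entries
$u_{s,k}$ and~$b_{s,k}$ reduce to $\rho^{-k}$ and~$\rho^k$, up to nonzero
factors that do not depend on the solution. Multiplying one variable by the
$m$-th roots of unity, we find $m$ reduced solutions with distinct~$\rho$.
The two spanning assertions follow from Vandermonde's determinant.

Let $\Gamma$ be the group of permutations of the solutions induced by
$\Gal(\overline\Q/\Q)$. For each prime~$\ell$, after embedding
$\overline\Q$ in~$\overline\Q_\ell$, the group
$\Gal(\overline\Q_\ell/\Q_\ell)$ induces a subgroup $\Gamma_\ell$
of~$\Gamma$.

\emph{The second prime.} Let $\ell=\ell_2$, and let $\zeta\in\Z_\ell$ be a
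primitive $m$-th root of unity. Put $w_1=\ell z_d$, and $w_s=z_{s-1}$ for
$2\le s\le d$. Modulo~$\ell^3$, prescribe $a_{0,k}\equiv1$ and, for $s\ne0$,
\[
a_{s,0}\equiv1-z_s+w_s,\qquad a_{s,k}\equiv1-\zeta^kz_s\quad(k\ne0).
\]
Then
\[
g_s-g_0\equiv w_s\,(1+z_s+\dots+z_s^{m-1})-z_s^m\pmod{\ell^3}.
\]
Let $\varpi^{D-1}=\ell$. Substitute $z_s=\varpi^{m^{d-s}}t_s$ and divide the
$s$-th equation by~$\varpi^{m^{d-s+1}}$. Since $m^{d-s+1}\le D<3(D-1)$, the
new equations have coefficients in~$\Z_\ell[\varpi]$, and modulo~$\varpi$
they read
\[
t_d-t_1^m=0,\qquad t_{s-1}-t_s^m=0\quad(2\le s\le d).
\]
The point $(1,\dotsc,1)$ solves them with Jacobian determinant~$\pm(D-1)$,
so it lifts. We obtain a solution with coordinates in~$\Q_\ell(\varpi)$ in
which $z_d$ is a uniformizer. Its coordinates generate this field, so its
orbit under~$\Gamma_\ell$ has exactly $D-1$ elements. The remaining solution
is fixed by~$\Gamma_\ell$. It is not fixed by~$\Gamma$, since it is not
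rational. Therefore $\Gamma$ is doubly transitive.

\emph{The third prime.} Let $\ell=\ell_3$. Modulo~$\ell^2$, prescribe
\[
a_{0,0}\equiv\ell,\qquad a_{0,k}\equiv1\quad(k\ne0),\qquad
a_{d,m-1}\equiv z_1+\dots+z_d,
\]
and $a_{s,k}\equiv z_s-k$, with $0\le k<m$, in all other cases.
Modulo~$\ell$ the equations say that $z_s\in\{0,\dotsc,m-1\}$ for $s<d$, and
that $z_d$ is one of
\[
0,\ 1,\ \dotsc,\ m-2,\ -(z_1+\dots+z_{d-1}).
\]
As $\ell>nm$, this list has a repetition only when $z_1=\dots=z_{d-1}=0$,
and then only~$0$ is repeated. The Jacobian matrix is triangular. So there
are $D-2$ simple solutions in~$\FF_\ell^d$, and their lifts are fixed
by~$\Gamma_\ell$.

Put $\theta=(-1)^m(m-2)!$ and let now $\varpi^2=\ell/\theta$. Substitute
$z_s=\ell t_s$ for $s<d$ and $z_d=\varpi t_d$, and divide all the equations
by~$\ell$. Modulo~$\varpi$ they become
\[
(1-m)\theta\,t_s=1\quad(s<d),\qquad t_d^2=1 .
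\]
These have a simple solution. Its lift has $z_d\notin\Q_\ell$, so it is
moved by~$\Gamma_\ell$. Hence $\Gamma$ contains a transposition. Being
doubly transitive, it contains all of them, and $\Gamma=S_D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-lower}]
Take $\delta$ as in Lemma~\ref{th-game}, and apply that lemma to the system
of Lemma~\ref{th-galois}. The game has polynomial size and satisfies~(1). By
Lemma~\ref{th-balanced} it satisfies~(2).

The field $F=\Q(z^*)$ has degree~$D$, its normal closure has group~$S_D$,
and by~$(\star\star)$ it contains all the optimal probabilities. Since
$S_{D-1}$ is a maximal subgroup of~$S_D$, every irrational element of~$F$
generates~$F$. Suppose that $x_s(i)$ were a rational number~$q$. Then
$x_s(i)-q\,\one^Tx_s=0$ is a homogeneous rational linear relation on~$x_s$,
which is nontrivial because $m\ge2$. It yields a relation of the same kind
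on~$u_s(z^*)$. By conjugation, this holds for~$u_s(z)$ at every
solution~$z$, although these vectors span~$\CC^m$. The same argument applies
to $y_s$ and~$b_s$. This proves~(3), and (4) now follows from
Lemma~\ref{th-balanced}.
\end{proof}

The corollary is obtained by a familiar argument; compare
\cite{Baj88,BDEG15}.

\begin{proof}[Proof of Corollary~\ref{th-roots}]
The data and the values are rational. So the numbers computed lie in the
last field of a tower $\Q=E_0\subseteq\dots\subseteq E_L\subseteq\CC$, in
which $E_{l+1}$ is the splitting field over~$E_l$ of a binomial or of a
polynomial of degree less than~$D$. Each group $\Gal(E_{l+1}/E_l)$ is
solvable or has order at most~$(D-1)!$.

Let $F'$ be the normal closure of~$F$, and let
$\Gamma^l=\Gal(F'E_l/E_l)\subseteq S_D$. Then $\Gamma^{l+1}$ is normal
in~$\Gamma^l$, and $\Gamma^l/\Gamma^{l+1}$ is a quotient of
$\Gal(E_{l+1}/E_l)$. If $\Gamma^l$ contains the alternating group~$A_D$,
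then $\Gamma^{l+1}$ either contains~$A_D$ or is trivial. The second case is
impossible, because $A_D$ is not solvable and has more than $(D-1)!$
elements. By induction $\Gamma^L\supseteq A_D$, so $F\not\subseteq E_L$. We
conclude by part~(4) of Theorem~\ref{th-lower}.
\end{proof}

For the upper bound, we first separate the states of different values. Fix
an arbitrary game. Let $\Delta_s$ be the set of the distributions~$X$ on the
actions of \pmax\ at~$s$ such that
\[
\sum_{i,t}X(i)\,p(t\mid s,i,j)\,\val(t)\ge\val(s)\qquad\text{for all }j .
\]
It is a polytope with vertices over~$K$. Given an integer~$A$ and a
vector~$h$, put
\[
N_s(h)_{ij}=r(s,i,j)-\val(s)
+\sum_{\val(t)=\val(s)}p(t\mid s,i,j)\,h_t
+\sum_{\val(t)\ne\val(s)}p(t\mid s,i,j)\,(A+h_s).
\]
In words, a transition that changes the value is treated as a loop with a
bonus~$A$.

\begin{lemma}\label{th-classes}
A stationary strategy~$x$ of \pmax\ is optimal if and only if
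$x_s\in\Delta_s$ for all~$s$, and there are $A$ and~$h$ such that
$(x_s^TN_s(h))_j\ge h_s$ for all $s$ and~$j$.
\end{lemma}

\begin{proof}
If $x$ is optimal, then fixing it leaves \pmin\ with a finite Markov
decision process of value~$\val$. The optimality equations for such
processes, in their modified form~\cite[\S9.1]{Put94}, give
$x_s\in\Delta_s$ and a vector~$h$ such that $(x_s^TM_s(h))_j\ge\val(s)$ for
all $s$ and~$j$. It suffices to take $A\ge\max_{s,t}(h_t-h_s)$.

Conversely, assume the conditions, and let $x$ play against any strategy.
Then $\val(s_k)$ is a submartingale that takes finitely many values, so
almost surely it is eventually constant. Let $Z_k$ be
$r(s_k,i_k,j_k)-\val(s_k)$, increased by~$A$ if the value changes at
move~$k$, and by $h_{s_{k+1}}-h_{s_k}$ if it does not. The conditional
expectation of~$Z_k$ is nonnegative. By the strong law, the lower limit of
the average reward is almost surely at least $\lim_k\val(s_k)$, whose
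expectation is at least~$\val(s_0)$.
\end{proof}

It remains to choose~$h$ of small degree. As in~\cite{SCFV97,HKLMT11}, we
obtain polynomial equations from the theorem of Shapley and
Snow~\cite{SS50}. It says that every matrix game has a square submatrix~$B$
such that $\kappa=\one^T\adj(B)\one$ is nonzero, the value of the game is
$\det(B)/\kappa$, and $X^T=\one^T\adj(B)/\kappa$ and $Y=\adj(B)\one/\kappa$
are probability vectors. If the value is~$0$, then $\adj(B)$ has rank one,
and we get
\begin{equation*}\tag{$\dagger$}
\det B=0,\qquad\adj(B)=\kappa\,YX^T,\qquad\det(B+J)=\kappa\ne0 .
\end{equation*}

\begin{proof}[Proof of Theorem~\ref{th-upper}]
We treat \pmax. The case of \pmin\ is symmetric, because neither the values
of a game nor those of a Markov decision process change when the lower limit
is replaced by the upper limit.

Take $A$ and a vector~$\bar h$ from Lemma~\ref{th-classes}. Let $V$ be the
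set of the states having one given value. For $s\in V$, the matrix $N_s(h)$
depends only on the coordinates in~$V$, so we can define
$T\colon\R^V\to\R^V$ by
\[
T_s(h)=\max_{X\in\Delta_s}\,\min_j\,(X^TN_s(h))_j .
\]
We will find $h^*\in\R^V$ with $T(h^*)\ge h^*$ and
$[K(h^*):K]\le m^{|V|-1}$. This is enough. The vectors obtained for the $c$
sets~$V$ together generate a real field~$E$ of degree at most~$m^{n-c}$
over~$K$. With these vectors, the conditions of Lemma~\ref{th-classes} are a
feasible system of linear inequalities in~$x$ with coefficients in~$E$, and
such a system has a solution over~$E$.

The map~$T$ is monotone and commutes with the addition of constants, so it
is nonexpansive in the maximum norm. Restrict $\bar h$ to~$V$ and shift it
so that its largest entry is~$0$. We still have $T(\bar h)\ge\bar h$. For
$\alpha\in(0,1)$, let $h^\alpha$ be the fixed point of the monotone
contraction
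\[
h\mapsto\min\bigl(0,T(\alpha h)\bigr).
\]
Since $\alpha\bar h\ge\bar h$, this map does not decrease~$\bar h$, and by
iteration $\bar h\le h^\alpha\le0$. In particular the set
$S=\{s\in V:h^\alpha_s<0\}$ has at most $|V|-1$ elements.

Set $h_t=0$ for $t\in V\setminus S$, and regard the other coordinates as
unknowns. For $s\in S$, let $W_s$ be the matrix whose rows are the vertices
of~$\Delta_s$. At $h=h^\alpha$, the matrix game $W_s(N_s(\alpha h)-h_sJ)$
has value~$0$. Choose a submatrix~$B_s$ as in~$(\dagger)$. Its order is at
most~$m$, because $B_s+J$ is a nonsingular submatrix of
$W_s(N_s(\alpha h)+(1-h_s)J)$, which has rank at most the width. So
$f_s(\alpha,h)=\det B_s$ is a polynomial over~$K$, of degree at most~$m$
in~$h$, that vanishes at~$h^\alpha$. By Jacobi's formula and~$(\dagger)$, at
this point
\[
\frac{\partial f_s}{\partial h_t}
=\kappa_s\,X^T\frac{\partial B_s}{\partial h_t}\,Y
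=\kappa_s\,(\alpha P-I)_{st}\qquad(s,t\in S),
\]
where $P$ is a nonnegative matrix with row sums at most~$1$. Thus $h^\alpha$
is a simple solution of the equations $f_s=0$, $s\in S$.

Choose a sequence of numbers~$\alpha$ that are transcendental over~$K$ and
tend to~$1$. Passing to a subsequence, we may assume that $S$ and the
positions of the submatrices are constant, and that $h^\alpha$ converges to
some~$h^*$. By continuity $T(h^*)\ge h^*$. If $S$ is empty, then $h^*=0$ and
we are done.

Otherwise let $\varphi$ be any linear form with rational coefficients, and
let $\xi$ be an indeterminate. Over the algebraic closure of~$K(\xi)$, the
simple solutions of $f_s(\xi,h)=0$ form a set that is stable under
conjugation. By B\'ezout's inequality it has at most~$m^{|S|}$ elements. The
product of $U-\varphi(h)$ over this set is therefore a polynomial
in~$K(\xi)[U]$ of degree at most~$m^{|S|}$. Clearing denominators and
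dividing by a power of $\xi-1$, we get $\Psi\in K[\xi,U]$ such that
$\Psi(1,U)$ is not the zero polynomial. By transcendence,
$\Psi(\alpha,\varphi(h^\alpha))=0$ along our sequence, and hence
$\Psi(1,\varphi(h^*))=0$. So every rational linear combination of the
coordinates of~$h^*$ has degree at most~$m^{|S|}$ over~$K$. By the primitive
element theorem, one of them generates~$K(h^*)$. This proves the bound.

As for its sharpness, there is nothing to prove when $c=n$. When $c<n$, take
the game of Theorem~\ref{th-lower} with $n-c+1$ states, and add $c-1$
absorbing states with rewards $1,\dotsc,c-1$.
\end{proof}

We end with the limits of the lower bound. It concerns exact optimality, and
says nothing against approximations or against implicit descriptions of a
strategy, such as the cyclic system itself. It also needs the memory to be
finite. Mamino remarked that recovery should become easier if more general
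strategies are allowed, and in our games one can see where this happens.
Part~(4) of Theorem~\ref{th-lower} shows that no finite automaton, however
large, avoids the field~$F$. A step counter, on the other hand, is enough.
If at move~$k$ \pmax\ plays a rational distribution within~$1/(k+1)$
of~$x_{s_k}$, then the terms on the right of~$(\star)$ tend to~$0$, and he
plays optimally with rational probabilities only.

\begin{thebibliography}{99}

\bibitem{AM09}
D.~Andersson and P.~B. Miltersen, \emph{The complexity of solving stochastic
games on graphs}, ISAAC 2009, LNCS 5878, 112--121.

\bibitem{Baj88}
C.~Bajaj, \emph{The algebraic degree of geometric optimization problems},
Discrete Comput. Geom. 3 (1988), 177--191.

\bibitem{BDEG15}
M.~J. Bannister, W.~E. Devanny, D.~Eppstein and M.~T. Goodrich, \emph{The
Galois complexity of graph drawing}, J. Graph Algorithms Appl. 19 (2015),
619--656.

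\bibitem{Com26}
C.~Comin, \emph{Explicit strongly polynomial bounds for mean-payoff and
parity games}, arXiv:2612.09645, 2026.

\bibitem{DZ26}
D.~Dorfman and U.~Zwick, \emph{Strategy recovery for Mean-Payoff Games is as
hard as solving them from scratch}, arXiv:2610.25188, 2026.

\bibitem{HKLMT11}
K.~A. Hansen, M.~Kouck\'y, N.~Lauritzen, P.~B. Miltersen and E.~P.
Tsigaridas, \emph{Exact algorithms for solving stochastic games}, STOC 2011,
205--214.

\bibitem{Hei83}
J.~Heintz, \emph{Definability and fast quantifier elimination in
algebraically closed fields}, Theoret. Comput. Sci. 24 (1983), 239--277.

\bibitem{Mam15}
M.~Mamino, \emph{Strategy recovery for stochastic mean payoff games},
arXiv:1506.04641, 2015.

\bibitem{MN81}
J.-F. Mertens and A.~Neyman, \emph{Stochastic games}, Internat. J. Game
Theory 10 (1981), 53--66.

\bibitem{OB21}
M.~Oliu-Barton, \emph{New algorithms for solving zero-sum stochastic games},
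Math. Oper. Res. 46 (2021), 255--267.

\bibitem{OAI26}
OpenAI, \emph{Turn-based stochastic mean-payoff games in deterministic
quasipolynomial time}, preprint, \texttt{github.com/openai/math}, 2026.

\bibitem{Put94}
M.~L. Puterman, \emph{Markov Decision Processes}, Wiley, 1994.

\bibitem{Sha53}
L.~S. Shapley, \emph{Stochastic games}, Proc. Nat. Acad. Sci. USA 39 (1953),
1095--1100.

\bibitem{SS50}
L.~S. Shapley and R.~N. Snow, \emph{Basic solutions of discrete games},
Contributions to the Theory of Games~I, Princeton, 1950, 27--35.

\bibitem{Rec26}
\emph{Strategy recovery for recursive games in polynomial time},
arXiv:2612.39167, 2026.

\bibitem{SCFV97}
W.~W. Szczechla, S.~A. Connell, J.~A. Filar and O.~J. Vrieze, \emph{On the
Puiseux series expansion of the limit discount equation of stochastic
games}, SIAM J. Control Optim. 35 (1997), 860--875.

\bibitem{vdW}
B.~L. van der Waerden, \emph{Algebra}, vol.~I, Springer, 1991.

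\end{thebibliography}

\end{document}
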